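# Sufficient optimality conditions in terms of the usual gradients with exceptional sets of positive measure

Claude

*Autonomous unpublished manuscript*

Studniarski's sufficient condition for a strict local minimum in $R^n$ imposes a radial inequality on the gradient of a Lipschitzian function at all its points of differentiability near the critical directions. We determine exactly the Borel sets on which this inequality may be dropped, for a given feasible set, Lipschitz modulus and convex $C^1$ growth function with zero initial slope. A criterion involving only the volume of the exceptional set is deduced, with the best constant; for growth of order $m>1$, the critical volume in a ball of radius $r$ is of order $r^{mn}$. Semi-algebraic exceptional sets are characterized by their thickness. For $C^{1,\alpha}$ data and $m\ge 1+\alpha$, the critical exponent is shown to be $mn/(1+\alpha)$.

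AMS subject classification. Primary: 90C30. Secondary: 49J52, 90C46.

KEY WORDS: higher-order sufficient conditions, Lipschitzian functions, exceptional sets, sharp constants.

## 1. Introduction

Chaney [5], [6] obtained second-order sufficiency theorems for nonsmooth programming in which the generalized gradients of an auxiliary Lipschitzian function $g$, such as a Lagrangian, are examined near the candidate point $\bar x$. Studniarski [13, Theorem 2.1] gave a condition of this kind, of arbitrary order, which uses ordinary gradients only (see also [14]). His hypothesis is that, for some positive continuous function $\psi$ on a punctured neighbourhood of $\bar x$,

$$\limsup\ \psi(x_k)\,\nabla g(x_k)\cdot(x_k-\bar x)>0 \tag{1.1}$$

for every sequence of points of differentiability of $g$ which tends to $\bar x$ in a critical direction.

Later work has gone mainly towards other classes of functions. Subdifferential conditions for quadratic growth were found by Drusvyatskiy and Ioffe [8] and by Chieu, Hien, Nghia and Tuan [7]. Other orders of growth are treated in [9], and Pham [11] characterized the local minimizers of semi-algebraic functions. Characterizations by difference quotients, such as [12], use the values of the function instead of its gradients. As far as we know, none of the gradient conditions permits one to discard all derivative information on a prescribed set of positive measure. The condition of [7, Theorem 3.3], for instance, forces $\bar x$ to be an isolated stationary point.

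We ask at which points the gradient really has to be examined. We keep to Lipschitzian $g$, as in [13]; the results of [7], [8] for lower semicontinuous functions are thus not contained in ours.

In §2 we prove a sufficiency theorem in which the gradient inequality is required only almost everywhere outside a set $N$. It contains [13, Theorem 2.1], and the condition it places on $N$ is shown to be necessary as well as sufficient. In §3 we derive a sharp criterion in terms of volume, of which the following is a special case. Let $\bar x=0$, $m>1$, $\mu>0$, $L>0$ and $\limsup_{x\to0}|\nabla g(x)|\le L$. If

$$\limsup_{r\downarrow0}\frac{\operatorname{vol}\{x \mid |x|\le r,\ \nabla g(x)\cdot x<\mu|x|^m\}}{r^{mn}}<\frac{\omega_{n-1}}{n}\Big(1-\frac{n-1}{mn}\Big)\Big(\frac{\mu}{mL}\Big)^n, \tag{1.2}$$

where $\omega_k$ is the volume of the unit ball of $R^k$ and $\omega_0=1$, then $g$ has an isolated local minimum of order $m$ at $0$. If equality holds in (1.2), then $0$ need not be a local minimum point at all. In §4 we describe the semi-algebraic sets which may be discarded for every Lipschitzian $g$. In §5 we find the exponent which replaces $mn$ when the data have Hölder continuous gradients.

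Two ideas come from other fields. The function $\delta_N$ of §2 is a variant of the path distances which represent maximal subsolutions of Hamilton–Jacobi equations with measurable data [3], [4]; it is also related to the width functions of Alberti, Csörnyei and Preiss [1]. Differential inequalities which fail on a set of small volume occur in the work of Liu, Liberzon and Zharnitsky [10] on almost Lyapunov functions, where the function has a Lipschitzian gradient.

We close this section with the notation. After a translation, we always take $\bar x=0$. We write $B(x,r)$ for a closed ball, $B_r:=B(0,r)$, and $t_+:=\max\{t,0\}$. Lebesgue measure is denoted by $\operatorname{vol}$ in $R^n$ and by $\operatorname{len}$ on the line. The unit sphere $\Sigma$ carries the surface measure $\sigma$ (the counting measure if $n=1$). For $d\in\Sigma$, put

$$\Gamma(d,\varepsilon):=\{x\ne0 \mid |x/|x|-d|<\varepsilon\}.$$

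The symbol $x\to_d0$ means that $x\ne 0$, $x\to0$ and $x/|x|\to d$. A unit vector $d$ lies in the contingent cone $K(S,0)$ exactly when $x_k\to_d0$ for some sequence in $S$. We shall use the elementary inequality

$$\big|\,y/|y|-z/|z|\,\big|\le 2|y-z|/|z|\qquad(y,z\neq0). \tag{1.3}$$

If $g$ is Lipschitzian near $0$, we define, using only the points where $\nabla g$ exists,

$$Dg(x):=\nabla g(x)\cdot x/|x|,\qquad \operatorname{lip}g:=\limsup_{x\to0}|\nabla g(x)|.$$

The number $\operatorname{lip} g$ is the limit, as $r\downarrow0$, of the least Lipschitz constants of $g$ on $B_r$.

A *gauge* is a convex $C^1$ function $\rho$ on $[0,+\infty[$ such that $\rho(0)=\rho'(0)=0$ and $\rho(t)>0$ for $t>0$. The quotient $\rho(t)/t$ is then nondecreasing and tends to $0$ as $t\downarrow0$. The basic example is $\rho(t)=\mu t^m/m$ with $m>1$.

## 2. The main result

Let $S\subset R^n$, let $W\subset R^n$ be open, $0\in S\cap W$, and let $f:W\to\overline R$ be finite at $0$. We study the problem

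$$\text{minimize } f(x)\text{ subject to }x\in S\cap W. \tag{P}$$

The point $0$ is called an isolated local solution of (P) if $f(x)>f(0)$ for all $x\in S\setminus\{0\}$ near $0$. As in [13], put

$$E_f:=\{x\in W\setminus\{0\}\mid f(x)\le f(0)\},\qquad C:=K(S,0)\cap K(E_f,0).$$

We first explain how the size of a Borel set $N\subset R^n$ will be measured. For $e\in\Sigma$, let $N_e:=\{t\in[0,1]\mid te\in N\}$. Call $e$ *typical* if

$$\sigma\{e'\in\Sigma\mid |e'-e|<\varepsilon,\ \operatorname{len}(N_e\triangle N_{e'})<\varepsilon\}>0\quad\text{for all }\varepsilon>0.$$

Almost every $e$ is typical. Indeed, by Fubini's theorem, $e\mapsto(e,1_{N_e})$ is a Borel map into the separable metric space $\Sigma\times L^1(0,1)$, and the typical directions are those mapped into the support of the image of $\sigma$.

A *chain* ending at $x\in B_1$ is a finite, possibly empty, list of segments $[a_i,b_i]=[s_ie_i,t_ie_i]$, $i=1,\dots,k$, where $0\le s_i\le t_i\le1$ and each $e_i$ is typical. With $b_0:=0$ and $a_{k+1}:=x$, its *cost* is

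$$\sum_{i=0}^k|a_{i+1}-b_i|+\sum_{i=1}^k\operatorname{len}(N_{e_i}\cap[s_i,t_i]).$$

Thus outward motion along typical rays is free outside $N$, and all other motion is paid for by its length. Let $\delta_N(x)$ be the infimum of the costs of the chains ending at $x$. For a gauge $\rho$ and a unit vector $d\in K(S,0)$, define

$$\tau_S(N,\rho,d):=\limsup_{x\to_d0,\ x\in S}\frac{\delta_N(x)}{\rho(|x|)}\in[0,+\infty].$$

For $S=R^n$ we omit the subscript. Clearly $\tau_S\le\tau$.

THEOREM 2.1. *Suppose that, for each unit vector $d\in C$, there exist a neighbourhood $U\subset W$ of $0$, a Lipschitzian function $g:U\to R$, a gauge $\rho$, a Borel set $N$ and a number $L>0$ such that*

(a) *$g(0)=f(0)$, $g\le f$ on $S\cap U$, and $\operatorname{lip}g\le L$;*

(b) *$Dg(x)\ge\rho'(|x|)$ for almost all $x\in U\setminus N$;*

(c) *$L\,\tau_S(N,\rho,d)<1$.*

*Then $0$ is an isolated local solution of* (P).

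The next theorem gives the exact rate of growth which (b) guarantees. It also shows that (c) cannot be weakened for any choice of the data.

THEOREM 2.2. *Fix $S$, a unit vector $d\in K(S,0)$, a Borel set $N$, a gauge $\rho$ and $L>0$. Write $\tau_S=\tau_S(N,\rho,d)$. Let $\mathcal G$ be the class of all functions $g$ which are Lipschitzian and satisfy* (b) *on some neighbourhood of $0$, and have $\operatorname{lip}g\le L$. Then*

$$\min_{g\in\mathcal G}\ \liminf_{x\to_d0,\ x\in S}\frac{g(x)-g(0)}{\rho(|x|)}=1-L\tau_S. \tag{2.1}$$

*If $L\tau_S\ge1$, there exist $g\in\mathcal G$ and points $x_k\in S$ such that $x_k\to_d0$ and $g(x_k)<g(0)$ for all $k$.*

Some comments will precede the proofs.

REMARKS 2.3. (a) Theorem 2.1 contains [13, Theorem 2.1]. If $C$ has no nonzero element, our hypothesis is empty. Otherwise, [13] assumes that a Lipschitzian $g$, with $g(0)=f(0)$ and $g\le f$ on $S\cap U$, satisfies (1.1) for the directions in $C$. Fix a unit vector $d\in C$. There is $\varepsilon\in\,]0,1]$ such that $B_\varepsilon\subset U$ and $\psi(x)\nabla g(x)\cdot x\ge\varepsilon$ at all points of differentiability in $G:=\Gamma(d,\varepsilon)\cap B_\varepsilon$; if not, the choices $\varepsilon=1/k$ would produce a sequence violating (1.1). Set

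$$p(t):=t\,\min\Big\{\frac{\varepsilon}{|x|\psi(x)}\ \Big|\ t\le|x|\le\varepsilon\Big\}\quad(0<t\le\varepsilon),$$

and $p(t):=p(\varepsilon)$ for $t>\varepsilon$. This function is positive, continuous and nondecreasing, and $p(0+)=0$. Hence $\rho(t):=\int_0^tp$ is a gauge, and (b) holds with $N=R^n\setminus G$. For $x\in G$, the single segment $[0,x]$ is a chain of cost zero. So $\tau(N,\rho,d)=0$, and (c) holds for every $L$.

(b) All the objects in Theorem 2.1 may depend on $d$. For Lagrange multipliers this is a familiar device [2].

(c) The function $g$ is meant to be supplied by the problem, as $f$ itself or as a Lagrangian. When we compare hypotheses, we do so for a given $g$. Example 3.3 shows that, in this sense, ours are strictly weaker than those of [13].

The following lemma is the form taken in our setting by the principle, recalled in §1, that a path distance is a maximal subsolution.

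LEMMA 2.4. (i) *The function $\delta_N$ has Lipschitz constant $1$, and $0\le\delta_N(x)\le|x|$. For typical $e$,*

$$\delta_N(te)-\delta_N(se)\le\operatorname{len}(N_e\cap[s,t])\qquad(0\le s\le t\le1). \tag{2.2}$$

*Moreover, $D\delta_N\le0$ almost everywhere in $B_1\setminus N$.*

(ii) *Let $0<R\le1$. If $u$ has Lipschitz constant $M$ on $B_R$, $u(0)=0$, and $Du\le0$ almost everywhere in $B_R\setminus N$, then $u\le M\delta_N$ on $B_{R/3}$.*

Proof. (i) Moving the endpoint of a chain from $x$ to $y$ changes its cost by at most $|x-y|$, and the empty chain costs $|x|$. Appending $[se,te]$ to a chain ending at $se$ gives (2.2). By (2.2) and the Lebesgue density theorem, the derivative of $t\mapsto\delta_N(te)$ is nonpositive at almost all $t\notin N_e$. The last assertion follows by Rademacher's theorem and polar coordinates.

(ii) By polar coordinates, for almost every $e$ the derivative of $t\mapsto u(te)$ is nonpositive almost everywhere in $[0,R]\setminus N_e$. For such $e$,

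$$u(te)-u(se)\le M\operatorname{len}(N_e\cap[s,t])\qquad(0\le s\le t\le R). \tag{2.3}$$

Any typical $e$ is a limit of such directions $e_k$ with $\operatorname{len}(N_e\triangle N_{e_k})\to0$. Hence (2.3) holds for every typical $e$.

Let $|x|\le R/3$. In computing $\delta_N(x)$ we need only consider chains of cost at most $2R/3$. Since $|a_i|\le|b_i|\le|a_{i+1}|+|a_{i+1}-b_i|$, backward induction shows that such a chain lies in $B_R$. Now

$$u(x)=\sum_{i=0}^k\big(u(a_{i+1})-u(b_i)\big)+\sum_{i=1}^k\big(u(b_i)-u(a_i)\big).$$

By the Lipschitz condition and (2.3), this is at most $M$ times the cost. ∎

Proof of Theorem 2.2. Let $g\in\mathcal G$ and $u(x):=\rho(|x|)-g(x)+g(0)$. Then $Du\le0$ almost everywhere outside $N$ near $0$. Since $\rho'(0)=0$, we also have $\operatorname{lip}u\le L$. For every $M>L$, Lemma 2.4 (ii) gives

$$g(x)-g(0)\ge\rho(|x|)-M\delta_N(x)$$

near $0$. So the lower limit in (2.1) is at least $1-L\tau_S$. By Lemma 2.4 (i), the function $\rho(|x|)-L\delta_N(x)$ belongs to $\mathcal G$, and it attains this value.

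Suppose that $L\tau_S\ge1$. Choose $x_k\in S$ with $x_k\to_d0$ such that $s_k:=\delta_N(x_k)>0$ and $s_k/\rho(|x_k|)\to\tau_S$. As $s_k\to0$, we can arrange that $s_{k+1}\le s_k/2$. The numbers

$$c_k:=\frac1k+\max\Big\{1,\frac{\rho(|x_k|)}{Ls_k}\Big\}$$

tend to $1$. Let $\varphi(0)=0$, $\varphi(s_k)=c_ks_k$, and let $\varphi$ be affine on each interval $[s_{k+1},s_k]$. Its slope there is

$$c_k+(c_k-c_{k+1})\frac{s_{k+1}}{s_k-s_{k+1}},$$

which tends to $1$. Hence $v:=\varphi\circ\delta_N$ is Lipschitzian near $0$, and $\operatorname{lip}v\le1$. Near $0$ we also have $v(y)-v(x)\le2(\delta_N(y)-\delta_N(x))_+$, so $Dv\le0$ almost everywhere outside $N$. Therefore $g(x):=\rho(|x|)-Lv(x)$ belongs to $\mathcal G$. Discarding finitely many $k$, we get

$$g(x_k)=\rho(|x_k|)-Lc_ks_k<0=g(0).\qquad∎$$

Proof of Theorem 2.1. If the assertion fails, some sequence $x_k\in S\cap E_f$ tends to $0$. By compactness of $\Sigma$, we may take $x_k\to_d0$, and then $d\in C$. For the data attached to $d$, condition (a) gives $g(x_k)\le f(x_k)\le f(0)=g(0)$. On the other hand, (2.1) and (c) give $\liminf\,(g(x_k)-g(0))/\rho(|x_k|)>0$. This is a contradiction. ∎

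COROLLARY 2.5. *Fix a gauge $\rho$ and $\gamma\in\,]0,1[$. Suppose that, for each unit vector $d\in K(S,0)$ satisfying*

$$\liminf_{x\to_d0,\ x\in S}\,(f(x)-f(0))/|x|\le0, \tag{2.4}$$

*there exist $U,g,N,L$ as in Theorem 2.1 for which* (a) *and* (b) *hold and $L\tau_S(N,\rho,d)<1-\gamma$. Then $f(x)>f(0)+\gamma\rho(|x|)$ for all $x\in S\setminus\{0\}$ near $0$.*

Proof. Otherwise there are $x_k\in S$ with $x_k\to_d0$ and $f(x_k)\le f(0)+\gamma\rho(|x_k|)$. Since $\rho(t)/t\to0$, the vector $d$ satisfies (2.4). Now (a) and (2.1) give $1-L\tau_S\le\gamma$, a contradiction. ∎

EXAMPLE 2.6. An admissible exceptional set can be very large. Let $n\ge2$, choose open dense sets $A_j\subset\Sigma$ with $\sigma(A_j)\le2^{-j}$, and let $N$ be the complement of

$$\bigcup_{j\ge0}\{te\mid 2^{-j-1}<t<2^{-j},\ e\in A_j\}.$$

The typical directions belonging to $A_j$ are dense in $\Sigma$. By (2.2) and continuity, $t\mapsto\delta_N(te)$ is nonincreasing on each interval $[2^{-j-1},2^{-j}]$, for every $e$. Hence $\delta_N=0$, and (c) always holds. Yet, by the Borel–Cantelli lemma, almost every ray from $0$ begins with a segment contained in $N$. In particular, $N$ has density $1$ at $0$.

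## 3. Sufficient conditions in terms of the volume of the exceptional set

We now estimate $\tau$ when nothing is known about the shape of $N$. For a gauge $\rho$, define

$$V_\rho(r):=\frac{\omega_{n-1}}n\Big(\rho(r)^n-(n-1)\int_0^r\frac{\rho(t)^n}{t}\,dt\Big).$$

Since $\rho(t)/t$ is nondecreasing, the integral is at most $\rho(r)^n/n$. Thus

$$\frac{\omega_{n-1}}{n^2}\rho(r)^n\le V_\rho(r)\le\frac{\omega_{n-1}}{n}\rho(r)^n. \tag{3.1}$$

Put

$$\theta(N,\rho,d):=\lim_{\varepsilon\downarrow0}\ \limsup_{r\downarrow0}\frac{\operatorname{vol}(N\cap\Gamma(d,\varepsilon)\cap B_r)}{V_\rho(r)}.$$

THEOREM 3.1. *Let $\rho$ be a gauge and $d\in\Sigma$.*

(i) *For every Borel set $N$, we have $\tau(N,\rho,d)^n\le\theta(N,\rho,d)$.*

(ii) *For every $a>0$, there is an open set $N$ such that*

$$\tau(N,\rho,d)^n=\theta(N,\rho,d)=\limsup_{r\downarrow0}\frac{\operatorname{vol}(N\cap B_r)}{V_\rho(r)}=a^n.$$

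Proof. We begin with three formulae. Write $V=V_\rho$, $h(t):=\rho(t)/t$ and $\Phi(t):=\omega_{n-1}t\,h(t)^n/n$. Differentiation gives

$$\Phi'(t)=\frac{\omega_{n-1}}n h(t)^n+\omega_{n-1}t\,h(t)^{n-1}h'(t)>0,\qquad V'(t)=t^{n-1}\Phi'(t). \tag{3.2}$$

Next, the quantities

$$A(\eta):=\sigma\{e\mid |e-e_0|<\eta\},\qquad J(\eta):=\int_\Sigma(\eta-|e-e_0|)_+\,d\sigma(e)=\int_0^\eta A(t)\,dt$$

do not depend on $e_0\in\Sigma$. As $\eta\downarrow0$,

$$A(\eta)\sim\omega_{n-1}\eta^{n-1},\qquad J(\eta)\sim\omega_{n-1}\eta^n/n. \tag{3.3}$$

Finally, let $\Gamma=\Gamma(d,\varepsilon)$ and $b(r):=\operatorname{vol}(N\cap\Gamma\cap B_r)$. For $r\le 1$, polar coordinates and Tonelli's theorem yield

$$\begin{aligned}I(r)&:=\int_{\Sigma\cap\Gamma}\operatorname{len}(N_e\cap[0,r])\,d\sigma(e)=\int_{N\cap\Gamma\cap B_r}|y|^{1-n}dy\\&\ =r^{1-n}b(r)+(n-1)\int_0^rt^{-n}b(t)\,dt.\end{aligned} \tag{3.4}$$

(i) Assume that $\theta<\theta'<\infty$ and $0<a<\tau$. Choose $\varepsilon$ so that $b(r)\le\theta'V(r)$ for all small $r$. When $b$ is replaced by $V$, the last expression in (3.4) becomes $\int_0^rt^{1-n}V'(t)\,dt=\Phi(r)$. Hence

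$$I(r)\le\theta'\Phi(r)\quad\text{for all small }r. \tag{3.5}$$

There are $r_k\downarrow0$ and unit vectors $e_k\to d$ with $\delta_N(r_ke_k)\ge a\rho(r_k)$. By Lemma 2.4 (i), every typical $e$ satisfies

$$\operatorname{len}(N_e\cap[0,r_k])\ge\delta_N(r_ke)\ge r_k\big(a\,h(r_k)-|e-e_k|\big)_+.$$

For large $k$, the right side vanishes when $e\notin\Gamma$. Integrating and using (3.3), we obtain

$$I(r_k)\ge r_kJ(a\,h(r_k))=(1+o(1))\,a^n\Phi(r_k).$$

Together with (3.5), this gives $a^n\le\theta'$, which proves (i).

(ii) Replacing $\rho$ by $a\rho$, we may assume that $a=1$. Choose $r_0\in\,]0,1]$ with $h(r_0)\le1/2$, and set $r_{j+1}:=r_j-\rho(r_j)$. Then $r_j\downarrow0$ and $r_{j+1}/r_j\to1$. Convexity gives

$$0\le\rho(r_j)-\rho(r_{j+1})\le\rho'(r_j)\rho(r_j), \tag{3.6}$$

so $\rho(r_{j+1})/\rho(r_j)\to1$. Also,

$$0\le V(r_j)-V(r_{j+1})\le\frac{\omega_{n-1}}n\big(\rho(r_j)^n-\rho(r_{j+1})^n\big).$$

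In view of (3.1), it follows that

$$V(r_{j+1})/V(r_j)\to1. \tag{3.7}$$

Define $w_j(e):=r_j\,(h(r_j)-|e-d|)_+$ on $\Sigma$. Then $0\le w_{j+1}\le w_j\le\rho(r_j)=r_j-r_{j+1}$. Put $u(0):=0$ and

$$u(te):=\max\big\{w_{j+1}(e),\ \min\{w_j(e),\ t-r_{j+1}\}\big\}\qquad(r_{j+1}\le t\le r_j).$$

This expression equals $w_{j+1}(e)$ at $t=r_{j+1}$ and $w_j(e)$ at $t=r_j$. Hence $u$ is well defined and continuous on $B_{r_0}$. The map $x\mapsto x/|x|$ has Lipschitz constant $1/r_{j+1}$ on $\{|x|\ge r_{j+1}\}$, so $u$ has Lipschitz constant $r_j/r_{j+1}$ on the $j$-th shell. Consequently, $u$ is Lipschitzian and $\operatorname{lip}u\le1$.

Let $N$ be the union of the open sets

$$N^j:=\{te\mid e\in\Sigma,\ w_{j+1}(e)<t-r_{j+1}<w_j(e)\}.$$

Within the $j$-th shell, $u$ is constant along each ray both before and after the ray crosses $N^j$. Thus $Du=0$ almost everywhere outside $N$. Since $u(r_jd)=\rho(r_j)$, Lemma 2.4 (ii) shows that $\tau(N,\rho,d)\ge1$.

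It remains to estimate the volume. Put $F(t):=tJ(h(t))$, so that $\int_\Sigma w_j\,d\sigma=F(r_j)$. We have $F'=J(h)+tA(h)h'$ and $h'\ge0$. Comparing this term by term with (3.2), and using (3.3), we see that $F'(t)/\Phi'(t)\to1$ as $t\downarrow0$. Therefore

$$\begin{aligned}\operatorname{vol}N^j&\le r_j^{n-1}\big(F(r_j)-F(r_{j+1})\big)=(1+o(1))\int_{r_{j+1}}^{r_j}t^{n-1}\Phi'(t)\,dt\\&=(1+o(1))\big(V(r_j)-V(r_{j+1})\big).\end{aligned}$$

Summation gives $\operatorname{vol}(N\cap B_{r_j})\le(1+o(1))V(r_j)$. By (3.7), the same bound holds for all $r\downarrow0$. Using (i), we conclude that

$$1\le\tau^n\le\theta\le\limsup_{r\downarrow0}\operatorname{vol}(N\cap B_r)/V(r)\le1.\qquad∎$$

COROLLARY 3.2. *Theorem 2.1 remains true if* (c) *is replaced by*

$$L^n\,\theta(N,\rho,d)<1. \tag{3.8}$$

*For every $n$, $\rho$ and $L$, it becomes false if equality is admitted in* (3.8).

Proof. The first statement follows from Theorem 3.1 (i). For the second, take $N$ from Theorem 3.1 (ii) with $a=1/L$, and let $S=R^n$. Then $L^n\theta\le1$ in all directions. Theorem 2.2 provides a function $g\in\mathcal G$ which has no local minimum at $0$, and we take $f=g$. ∎

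For $\rho(t)=\mu t^m/m$, we have

$$V_\rho(r)=\frac{\omega_{n-1}}n\Big(1-\frac{n-1}{mn}\Big)\Big(\frac\mu m\Big)^nr^{mn}.$$

The assertions made about (1.2) therefore follow from Theorems 2.2 and 3.1 and Corollary 2.5. For $n=m=2$, the critical area is $3\mu^2r^4/(16L^2)$.

EXAMPLE 3.3. Let $n=2$, $d=(1,0)$ and

$$g(x):=|x|^2-\sum_{k\ge2}\big(8^{-k}-|x-2^{-k}d|\big)_+ .$$

This is the Lagrangian, with multiplier $1$, for the minimization of $f(x):=g(x)-x_2$ on $S:=\{x\mid x_2\le0\}$. Since $f(t,2t^2)<0$ for small $t>0$, we have $d\in C$.

Let $N$ be the union of the disjoint balls $B(2^{-k}d,8^{-k})$, and let $\rho(t)=t^2$. Then (b) holds, and $\operatorname{vol}(N\cap B_r)=O(r^6)$, so $\theta=0$ in all directions. Corollary 2.5 gives quadratic growth both for $f$ on $S$ and for $g$ on $R^2$.

However, $Dg(td)=2t-1<0$ for $t$ slightly smaller than $2^{-k}$. Thus $g$ satisfies (1.1) for no $\psi$. Moreover, each point $2^{-k}d$ is a local minimizer of $g$. Hence $\partial g$ is not strongly metrically subregular at $0$ for $0$, and neither of the sufficient conditions in [7, Theorem 3.3] holds for $g$.

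## 4. The case of semi-algebraic exceptional sets

For sets described by finitely many polynomial inequalities, chains can be replaced by a simpler quantity. Define

$$\iota(N,\rho,d):=\limsup_{x\to_d0}\frac{\operatorname{dist}(x,R^n\setminus N)}{\rho(|x|)}.$$

The boundary of a semi-algebraic set lies in the zero set of the product of the nonzero polynomials which define it. The next theorem therefore applies to all such sets.

THEOREM 4.1. *Let $N$ be a Borel set whose boundary lies in the zero set of a nonzero polynomial $P$ of degree at most $p$. Then, for every gauge $\rho$ and every $d\in\Sigma$,*

$$\iota(N,\rho,d)\le\tau(N,\rho,d)\le c(n,p)\,\iota(N,\rho,d),$$

*where $c(n,p)$ depends only on $n$ and $p$.*

Proof. The function $u(x):=\min\{|x|,\operatorname{dist}(x,R^n\setminus N)\}$ has Lipschitz constant $1$. It attains its minimum value $0$ at every point outside $N$, so its gradient vanishes there whenever it exists. By Lemma 2.4 (ii), $u\le\delta_N$ near $0$. Since $|x|/\rho(|x|)\to\infty$, this gives $\iota\le\tau$.

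For the other inequality we use a standard fact: there is $\kappa=\kappa(n,p)\in\,]0,1/2]$ such that every ball $B(z,R)$ contains a ball $B(y,\kappa R)$ free of zeros of $P$. To see this, reduce to $B(z,R)=B_1$ by an affine change of variables. Normalize $P$ so that $\max_{B_{1/2}}|P|=1$, the maximum being attained at $y$. All norms on the polynomials of degree at most $p$ are equivalent, so $|\nabla P|\le M$ on $B_1$ for some $M=M(n,p)\ge1$. Then $\kappa=1/(2M)$ has the required property.

Let $\iota<a<\infty$. Choose $\varepsilon\in\,]0,1]$ such that

$$\operatorname{dist}(y,R^n\setminus N)<a\rho(|y|)\quad\text{for all }y\in\Gamma(d,\varepsilon)\cap B_\varepsilon. \tag{4.1}$$

Fix $e_0\in\Sigma$ with $|e_0-d|<\varepsilon/2$. Let $r\le\varepsilon$ be so small that $R:=a\rho(r)/\kappa$ satisfies $4R/r<\varepsilon/2$. This restriction is independent of $e_0$ and persists when $r$ is decreased.

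In the cap $Q:=\{e\in\Sigma\mid|e-e_0|\le4R/r\}$, take a maximal set of points at mutual distances at least $\kappa R/(2r)$. By comparison of volumes, it has at most $q:=(1+16/\kappa)^n$ elements. Almost every $e\in\Sigma$ is typical and is not a zero of the leading homogeneous part of $P$. Moving each chosen point by less than $\kappa R/(2r)$, we obtain at most $q$ typical directions $e_i$ with these properties:

- none of the polynomials $t\mapsto P(te_i)$ vanishes identically;
- $|e_i-e_0|\le5R/r$ for all $i$;
- each point of $Q$ lies within $\kappa R/r$ of some $e_i$.

The zeros of these polynomials divide $[r/2,r]$ into at most $pq+1$ intervals. We claim that each such interval $[s,t]$ satisfies

$$\delta_N(te_0)-\delta_N(se_0)\le10R. \tag{4.2}$$

If $t-s\le2R$, this follows from the Lipschitz condition. Otherwise, put $z:=(s+t)e_0/2$ and take a ball $B(y,\kappa R)\subset B(z,R)$ free of zeros of $P$. Then $s<|y|<t$, and $y/|y|\in Q$ by (1.3). By (4.1), the ball $B(y,\kappa R)$ meets the complement of $N$. It is connected and misses the boundary of $N$, so it is disjoint from $N$.

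This ball contains $|y|e_i$ for some $i$. The open segment $]se_i,te_i[$ also misses the boundary of $N$, and it passes through $|y|e_i\notin N$. Hence it is disjoint from $N$, and (2.2) gives $\delta_N(te_i)\le\delta_N(se_i)$. Replacing $e_i$ by $e_0$ changes each side by at most $5R$. This proves (4.2).

Adding the inequalities (4.2), we get

$$\delta_N(re_0)-\delta_N(re_0/2)\le10(pq+1)\,a\rho(r)/\kappa.$$

Apply this to $r,r/2,r/4,\dots$ and use $\rho(2^{-j}r)\le2^{-j}\rho(r)$. The result is $\delta_N(re_0)\le20(pq+1)a\rho(r)/\kappa$. Letting $a\downarrow\iota$, we obtain the theorem with $c(n,p)=20(pq+1)/\kappa$. ∎

COROLLARY 4.2. *For a semi-algebraic set $N$ and a gauge $\rho$, the following are equivalent:*

(i) *every Lipschitzian function $g$ satisfying $Dg(x)\ge\rho'(|x|)$ for almost all $x\notin N$ near $0$ has a strict local minimum at $0$;*

(ii) *$\operatorname{dist}(x,R^n\setminus N)=o(\rho(|x|))$ as $x\to0$.*

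Proof. If (ii) holds, then $\tau=0$ in all directions, and Theorem 2.1 applies with $f=g$ and $S=R^n$. If (ii) fails, then $\tau\ge\iota>0$ in some direction. Theorem 2.2, with $L$ large, then shows that (i) fails. ∎

REMARKS 4.3. (a) The function $g$ is not assumed to be semi-algebraic.

(b) Let $n\ge2$ and $\rho(t)=t^m$. For rational $q>m$, the set $\{x\mid|x_n|\le|x|^q\}$ satisfies (ii). Its volume in $B_r$ is of order $r^{q+n-1}$, which is much larger than $r^{mn}$ when $q$ is close to $m$. Thus Corollary 4.2 covers sets to which (3.8) does not apply.

(c) For arbitrary open sets, (ii) does not imply (i). By (3.6), the sets $N^j$ in the proof of Theorem 3.1 meet each ray in intervals of length $o(\rho(r_{j+1}))$, whose endpoints lie outside $N$. Their union therefore satisfies (ii), although $\tau=1$.

## 5. The case of differentiable functions

Let $0<\alpha\le1$ and $s:=1+\alpha$, and let $m\ge s$ be a real number. We now assume that

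$$S=\{x\in W\mid g_i(x)\le0,\ i\in I_1;\ \ g_i(x)=0,\ i\in I_2\},$$

where $I_1$, $I_2$ are disjoint finite sets, and that $f$ and all the $g_i$ are real-valued and have $\alpha$-Hölder gradients near $0$. A unit vector $d$ is called *critical* if $\nabla f(0)\cdot d\le0$, $\nabla g_i(0)\cdot d\le0$ for those $i\in I_1$ with $g_i(0)=0$, and $\nabla g_i(0)\cdot d=0$ for $i\in I_2$. By a *stationary Lagrangian* we mean a function $g=f+\sum\lambda_ig_i$ such that $\nabla g(0)=0$, and $\lambda_i\ge0$, $\lambda_ig_i(0)=0$ for $i\in I_1$.

THEOREM 5.1. *Suppose that, for each critical $d$, there exist a stationary Lagrangian $g$ and numbers $\mu>0$, $\varepsilon\in\,]0,1]$ such that*

$$\operatorname{vol}\{x\in\Gamma(d,\varepsilon)\cap B_r\mid\nabla g(x)\cdot x<\mu|x|^m\}=o(r^{mn/s})\quad\text{as }r\downarrow0. \tag{5.1}$$

*Then there is $\gamma>0$ such that $f(x)\ge f(0)+\gamma|x|^m$ for all $x\in S$ near $0$. If $o$ is replaced by $O$ in* (5.1), *then $0$ need not be a local minimum point, even in the absence of constraints.*

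The proof rests on the following estimate. Its first step is similar to [10, Lemma 4.3].

LEMMA 5.2. *Let $u(0)=0$, $\nabla u(0)=0$ and $|\nabla u(x)-\nabla u(y)|\le H|x-y|^\alpha$ near $0$, where $H>0$. Put $N:=\{x\ne0\mid Du(x)>0\}$. Let $d\in\Sigma$, $\varepsilon\in\,]0,1]$ and $\beta>0$, and suppose that*

$$\operatorname{vol}(N\cap\Gamma(d,\varepsilon)\cap B_r)\le\beta r^{mn/s}\quad\text{for all small }r.$$

*Then $u(x)\le cH\beta^{s/n}|x|^m$ for all small $x\in\Gamma(d,\varepsilon/4)$, where $c$ depends only on $n,m,\alpha,\varepsilon$.*

Proof. Dividing $u$ by $H$, we take $H=1$. Then $|\nabla u(y)|\le|y|^\alpha$ and $|u(y)|\le|y|^s$ near $0$. Fix a small $r>0$ and put $\ell:=\beta^{1/n}r^{m/s}$. The positive constants $c_1,c_2$ below depend only on $n,m,\alpha,\varepsilon$.

Let $y\in\Gamma(d,\varepsilon/2)\cap B_r$ and $v:=Du(y)>0$. If $|z-y|<|y|$, then (1.3) gives

$$|Du(z)-Du(y)|\le|z-y|^\alpha+2|y|^{\alpha-1}|z-y|\le3|z-y|^\alpha.$$

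The radius $R:=\varepsilon(v/4)^{1/\alpha}$ satisfies $R\le\varepsilon|y|/4$ and $3R^\alpha<v$. Hence $B(y,R)\subset N\cap\Gamma(d,\varepsilon)\cap B_{2r}$, and so $\omega_nR^n\le2^{mn/s}\ell^n$. It follows that

$$Du\le c_1\ell^\alpha\quad\text{on }\Gamma(d,\varepsilon/2)\cap B_r.$$

Since $mn/s\ge n$, formula (3.4) gives $I(r)\le n\ell^nr^{1-n}$. Integrating $Du$ along rays, we obtain

$$\int_{\Sigma\cap\Gamma(d,\varepsilon/2)}u(re)_+\,d\sigma(e)\le c_1n\,\ell^{n+\alpha}r^{1-n}. \tag{5.2}$$

Now let $x=re_0\in\Gamma(d,\varepsilon/4)$, with $e_0\in\Sigma$, and suppose that $a:=u(x)>0$. Write $\nabla u(x)=\xi+\zeta e_0$, where $\xi\cdot e_0=0$ and $|\zeta|\le r^\alpha$. If $e\in\Sigma$, $|e-e_0|\le1$ and $\xi\cdot e\ge0$, then

$$u(re)\ge a+r\,\xi\cdot e-\tfrac12r\zeta|e-e_0|^2-(r|e-e_0|)^s\ge a-2(r|e-e_0|)^s.$$

Put $\eta:=\varepsilon a^{1/s}/(4r)$. As $a\le r^s$, we have $\eta\le\varepsilon/4$, so the cap $\{e\in\Sigma\mid|e-e_0|<\eta\}$ lies in $\Gamma(d,\varepsilon/2)$. By symmetry, $\xi\cdot e\ge0$ on at least half of this cap, and there $u(re)\ge a/2$. The left side of (5.2) is therefore at least

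$$aA(\eta)/4\ge c_2\,a^{(n+\alpha)/s}r^{1-n}.$$

Comparison with (5.2) gives $a\le c\ell^s=c\beta^{s/n}r^m$. ∎

Proof of Theorem 5.1. If no such $\gamma$ exists, there are $x_k\in S$ with $x_k\to_d0$ and

$$\limsup\,(f(x_k)-f(0))/|x_k|^m\le0. \tag{5.3}$$

First-order expansions show that $d$ is critical. Take the corresponding $g,\mu,\varepsilon$, and put $u(x):=\mu|x|^m/m-g(x)+g(0)$. Since $m-1\ge\alpha$, the gradient of $u$ is $\alpha$-Hölder near $0$, and it vanishes at $0$. The inequality $Du(x)>0$ is equivalent to $\nabla g(x)\cdot x<\mu|x|^m$. By (5.1), Lemma 5.2 applies with every $\beta>0$. Hence

$$\liminf\,(g(x_k)-g(0))/|x_k|^m\ge\mu/m.$$

As $g\le f$ on $S$ and $g(0)=f(0)$, this contradicts (5.3).

For the last assertion, fix $d\in\Sigma$, $\mu>0$ and a smooth function $\chi$ supported in $B_1$ with $\chi(0)=1$. Put $r_k:=2^{-k}$, $\ell_k:=r_k^{m/s}/4$ and

$$f(x):=\frac\mu m|x|^m-\mu\sum_{k\ge1}r_k^m\,\chi\Big(\frac{x-r_kd}{\ell_k}\Big).$$

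The balls $B(r_kd,\ell_k)$ are disjoint, and the series converges in $C^1$. Since $r_k^m/\ell_k^s=4^s$, the gradients of its terms have a common $\alpha$-Hölder constant. Thus $\nabla f$ is $\alpha$-Hölder near $0$, and $\nabla f(0)=0$. Outside the balls, $\nabla f(x)\cdot x=\mu|x|^m$. The balls which meet $B_r$ have total volume $O(r^{mn/s})$. Nevertheless,

$$f(r_kd)=\mu(1/m-1)r_k^m<0=f(0).\qquad∎$$

REMARK 5.3. The proof works whenever the volume in (5.1) is at most $\beta r^{mn/s}$ for small $r$, with $cH\beta^{s/n}<\mu/m$, where $H$ is a Hölder constant of $\nabla u$. For $\alpha=1$ and $m=2$, the exponent $mn/s$ equals $n$. So, for $C^{1,1}$ data, the inequality $\nabla g(x)\cdot x\ge\mu|x|^2$ still yields quadratic growth when it fails on a set of sufficiently small positive upper density at $0$.
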